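# The Convex Formulation for Learning a Shared Predictive Structure Is Computationally Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating structure optimization (ASO) trains multiple linear predictors around a shared $h$-dimensional subspace. Its regularized version *i*ASO is nonconvex. The convex relaxation *r*ASO of Chen, Tang, Liu, and Ye is known to solve it when the relaxed solution has a large spectral gap. In this paper, we determine how well *i*ASO can be solved in polynomial time on arbitrary data. The answer is an explicit function $H(c;h,n)$, where $n$ is the number of examples per task. It depends on neither the number of tasks nor the feature dimensionality. We first show that a Gaussian rounding of *r*ASO with $\lceil H\rceil+3$ shared dimensions has expected objective at most $c$ times the global optimum of *i*ASO. We then show that, for the hinge and logistic losses, the same guarantee with $(1-\epsilon)H$ dimensions is NP-hard, for every fixed $c$, regularization, and ratio $n/h$. When the predictors must lie exactly in the shared subspace, $H=h/c+n$ and the hardness extends to least squares. In that case, the best ratio without extra dimensions is asymptotically $h/(h-n)$ for $n<h$, and no constant ratio is achievable for $n\ge h$.

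**Keywords:** Multitask learning; shared predictive structure; alternating structure optimization; randomized rounding; hardness of approximation

## 1 Introduction

Many learning problems consist of a large number of related tasks, each with little training data. Multitask learning fits such tasks jointly, often through a shared low-dimensional representation [1], [2]. Even for linear representations the training problem is nonconvex, so it is usually treated by local search or replaced by a convex formulation. This raises two questions: how much does the convex formulation lose, and can another efficient method lose less?

Several formulations have been studied. Ando and Zhang [3] introduced ASO, which penalizes the distance from each predictor to a common subspace. Argyriou et al. [4] and Jacob et al. [5] gave convex formulations for feature learning and task clustering. Chen et al. [6] added a ridge term to ASO, obtaining *i*ASO, and relaxed the projection matrices to their convex hull, obtaining *r*ASO. They proved that *r*ASO is exact if the singular values of its solution satisfy $\sigma_h/\sigma_{h+1}\ge1+1/\eta$, where $\eta$ is the ratio of the two regularization parameters. The condition can be checked only after solving the problem. In their experiments it fails at $\eta=1$, where they report the best predictions. McDonald et al. [7] placed these convex penalties in the family of spectral box norms.

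More recent work has concentrated on sample complexity. Tripuraneni et al. [8] and Boursier et al. [9] analyzed efficient estimators under random designs, and Aliakbarpour et al. [10] gave distribution-free statistical bounds. For optimization on arbitrary data, the closest result is that of Axiotis and Sviridenko [11] on rank-constrained convex minimization. Applied to *i*ASO, it reaches accuracy $\epsilon$ with $O(h(1+1/\eta+\log(1/\epsilon)))$ dimensions. This bound does not benefit from small tasks, and it diverges as $\eta\to0$. On the negative side, Hardt et al. [12] proved conditional hardness for matrix completion with relaxed rank. To our knowledge, no matching bounds were known for *i*ASO.

In this paper, we answer both questions. We round *r*ASO to a genuine subspace (Theorem 3.1) and show that the resulting trade-off between objective value and shared dimension is NP-hard to improve (Theorems 4.1 and 4.2). Three special cases are as follows.

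- With $(\sqrt{1+\eta}-\sqrt\eta)^2\,n+3$ extra dimensions, one can match the global optimum of *i*ASO to any accuracy, for any number of tasks. The coefficient of $n$ is optimal whenever $n\le2h$. Section 5 gives the optimal count for all $n$.
- For hard parameter sharing ($\eta=0$), constant-factor approximability has a sharp transition at $n=h$.
- For $n\ge2h$ and no extra dimensions, the optimal ratio is $1+\frac1{4\eta(1+\eta)}$, which is $9/8$ at $\eta=1$.

Our tools have several precedents. Gaussian rounding goes back to Goemans and Williamson [13], and Cory-Wright and Pauphilet [14] applied it to quadratic objectives with orthogonality constraints. Dereziński et al. [15] and Dereziński and Rebrova [16] showed that an expected random projection is close to a ridge resolvent under stable rank assumptions; see also [17] for sharp sketching bounds. We need a one-sided version with no such assumption, and we prove it by comparison with volume sampling [18]. The reduction uses the encoding of two-prover games as nonlinear programs over polytopes [19], [20] and the biased long code [21].

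The paper is organized as follows. Section 2 presents the formulations and the threshold function. Section 3 analyzes the rounding, and Section 4 proves the matching hardness. Section 5 computes the threshold in special cases, and Section 6 concludes.

**Notations.** We write $\mathbb N_n=\{1,\dots,n\}$, $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise product, and $t_+=\max\{t,0\}$. Scalar functions act on symmetric matrices through their eigenvalues. All projections are orthogonal.

## 2 Multitask Learning Framework

### 2.1 The Two Formulations

There are $m$ tasks. Task $\ell$ has $n_\ell\le n$ examples $(x_i^\ell,y_i^\ell)$, whose inputs are the rows of $X_\ell\in\mathbb R^{n_\ell\times d}$. Its empirical loss is $L_\ell(u)=\frac1{n_\ell}\sum_iL(u^Tx_i^\ell,y_i^\ell)$, where $L$ is nonnegative and convex in its first argument. The *i*ASO problem [6] is

$$\min_{\{u_\ell,v_\ell\},\ \Theta\Theta^T=I_h}\ \sum_{\ell=1}^m\Big(L_\ell(u_\ell)+\alpha\|u_\ell-\Theta^Tv_\ell\|^2+\beta\|u_\ell\|^2\Big),\tag{1}$$

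with $\alpha,\beta>0$. Set $\eta=\beta/\alpha$. We also allow $\alpha=\infty$, that is, $\eta=0$. This forces $u_\ell=\Theta^Tv_\ell$ and is called *hard sharing*.

For $M\succeq0$, define

$$\Omega_\eta(u,M)=\sup_w\ \big(2w^Tu-w^T(\eta I+M)w\big).$$

This equals $u^T(\eta I+M)^{-1}u$ when $\eta>0$, and it is nonincreasing in $\eta$ and in $M$. For $U=[u_1,\dots,u_m]$, let

$$F(U,M)=\sum_{\ell=1}^m\Big(L_\ell(u_\ell)+\beta(1+\eta)\,\Omega_\eta(u_\ell,M)\Big).$$

Eliminating the $v_\ell$ turns the objective in (1) into $F(U,\Theta^T\Theta)$.

Let $\mathrm{OPT}(k)$ be the minimum of $F(U,P)$ over all $U$ and all projections $P$ of rank at most $k$. Let $\mathrm{REL}(h)$ be the minimum of $F(U,M)$ subject to $0\preceq M\preceq I$ and $\operatorname{tr}M\le h$. By monotonicity, $\mathrm{OPT}(h)$ and $\mathrm{REL}(h)$ are the optimal values of *i*ASO and *r*ASO. The latter problem is convex, and $\mathrm{REL}(h)\le\mathrm{OPT}(h)$.

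### 2.2 The Threshold Function

We seek a solution with $k$ shared dimensions and objective at most $c\cdot\mathrm{OPT}(h)$. Training the tasks independently gives the ratio $1+1/\eta$, so we assume $c\ge1$ and $c\eta\le1+\eta$. Denote

$$q=\frac{1+\eta}c-\eta,\qquad \psi(\gamma)=(1+\eta)\Big(1-\frac{c\eta}{\eta+\gamma}\Big),\qquad \varphi(p)=\frac{p(1-p)}{\eta+p}.$$

The threshold function is

$$H(c;h,n)=\sup\big\{a\,\psi(\gamma)+b\,q\ :\ 0\le a\le n,\ \ b\ge0,\ \ 0<\gamma\le1,\ \ \gamma a+b=h\big\}.\tag{2}$$

It is nonincreasing in $c$ and satisfies $H(c;h,n)=h\,H(c;1,n/h)$. The variables in (2) describe a relaxed solution $M$ with $a$ eigenvalues equal to $\gamma$ and $b$ eigenvalues equal to one.

## 3 Rounding the Convex Formulation

### 3.1 A Bound on Gaussian Projections

We begin by showing that a Gaussian subspace approximates every vector as well as ridge regression does, once its dimension exceeds the effective dimension by three.

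**Lemma 3.1.** *Let $C\succeq0$. Let $Q$ be the projection onto the orthogonal complement of $k$ independent $\mathcal N(0,C)$ vectors. If $\operatorname{tr}\,C(I+C)^{-1}\le k-3$, then $\mathbb EQ\preceq(I+C)^{-1}$.*

*Proof.* Both sides are the identity on $\ker C$. We may therefore take $C=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with all $\lambda_i>0$. If $d\le k$, then $Q=0$ almost surely. Otherwise $d>k\ge4$. By sign symmetry, $\mathbb EQ$ is diagonal.

Let $e_s$ be the elementary symmetric polynomial of degree $s$, and let $\lambda^{(i)}$ be $\lambda$ with entry $i$ removed. We claim that for all $d>k\ge2$ and all positive $\lambda$, with no trace condition,

$$\mathbb EQ_{ii}\le\frac{e_{k-2}(\lambda^{(i)})}{e_{k-2}(\lambda)}.\tag{3}$$

We use induction on $k$. For $k=2$ the right side is one.

Let $k\ge3$. Arrange the samples as the columns of a matrix with rows $\sqrt{\lambda_j}\,g_j^T$, where $g_j\sim\mathcal N(0,I_k)$. The matrix $W=\sum_{j\ne i}\lambda_jg_jg_j^T$ is almost surely invertible. The Sherman–Morrison formula gives

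$$Q_{ii}=\frac T{T+\lambda_i},\qquad T=\frac1{g_i^TW^{-1}g_i}.$$

Since $W$ is independent of $g_i$ and its law is rotation invariant,

$$\mathbb ET=\mathbb E\|g_i\|^{-2}\cdot\mathbb E\frac1{(W^{-1})_{kk}}=\frac1{k-2}\,\mathbb E\frac1{(W^{-1})_{kk}}.$$

After row $i$ is deleted, $1/(W^{-1})_{kk}$ is the squared distance from the last column to the span of the others. Its expectation is $\sum_{j\ne i}\lambda_j\mathbb EQ'_{jj}$, where $Q'$ is the residual projection for $k-1$ samples with spectrum $\mu=\lambda^{(i)}$. The induction hypothesis gives

$$\mathbb ET\le\frac1{k-2}\sum_j\frac{\mu_j\,e_{k-3}(\mu^{(j)})}{e_{k-3}(\mu)}=\frac{e_{k-2}(\mu)}{e_{k-3}(\mu)}=:\rho.$$

By Jensen's inequality, $\mathbb EQ_{ii}\le\rho/(\rho+\lambda_i)$. This is (3), because $e_{k-2}(\lambda)=e_{k-2}(\mu)+\lambda_ie_{k-3}(\mu)$.

It remains to show that the trace condition implies $\rho\le1$. This is a case of Darroch's rule [22], and we include the argument. Put $s=k-3\ge1$ and $\rho_j=e_s(\mu^{(j)})/e_{s-1}(\mu^{(j)})$. Newton's inequality $e_{s+1}e_{s-1}\le e_s^2$ gives

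$$\rho=\frac{e_{s+1}(\mu^{(j)})+\mu_je_s(\mu^{(j)})}{e_s(\mu^{(j)})+\mu_je_{s-1}(\mu^{(j)})}\le\rho_j.$$

If $\rho>1$, then

$$s=\sum_j\frac{\mu_je_{s-1}(\mu^{(j)})}{e_s(\mu)}=\sum_j\frac{\mu_j}{\mu_j+\rho_j}<\sum_j\frac{\mu_j}{\mu_j+1}\le k-3,$$

a contradiction. Hence $\mathbb EQ_{ii}\le1/(1+\lambda_i)$. ∎

### 3.2 Replacing a Fractional Structure by a Subspace

Let $N$ be symmetric with eigenvalues $p_i\in[0,1)$. Define

$$D_n(N)=\max_S\Big(\sum_{i\in S}\frac{(1+\eta)p_i}{\eta+p_i}+\sum_{i\notin S}p_i\Big),\tag{4}$$

where $S$ ranges over sets of at most $n$ indices with $p_i>0$. Since $p+\varphi(p)=(1+\eta)p/(\eta+p)$, this is $\operatorname{tr}N$ plus the $n$ largest of the values $\varphi(p_i)$. The next lemma shows that $D_n(N)+3$ dimensions suffice to imitate $N$ on every task with $n$ examples.

**Lemma 3.2.** *Let $k\ge D_n(N)+3$ and $\Sigma=N(I-N)^{-1}$. Let $P$ be the projection onto the span of $k$ independent $\mathcal N(0,\Sigma)$ vectors. For every $X$ with at most $n$ rows and every $u_0$,*

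$$\mathbb E\min_{u:\,Xu=Xu_0}\Omega_\eta(u,P)\le\Omega_\eta(u_0,N).$$

*Proof.* First let $\eta>0$. Checking each eigendirection gives

$$(1+\eta)\,\Omega_\eta(u,P)=\|u\|^2+\min_{w\in\operatorname{range}P}\frac{\|u-w\|^2}\eta,$$

$$(1+\eta)\,\Omega_\eta(u,N)=\|u\|^2+\min_z\Big(\frac{\|u-\Sigma^{1/2}z\|^2}\eta+\frac{\|z\|^2}{1+\eta}\Big).$$

Let $\Pi$ project onto the row space of $X$. Put $A=(I+\Pi/\eta)^{1/2}$ and $y=A\Pi u_0$. The constraint on $u$ is $\Pi u=\Pi u_0$, and for every $w$,

$$\min_{u:\,\Pi u=\Pi u_0}\Big(\|u\|^2+\frac{\|u-w\|^2}\eta\Big)=\|\Pi u_0\|^2+\frac{\|y-Aw\|^2}{1+\eta}.$$

It therefore suffices to prove

$$\mathbb E\min_{w\in\operatorname{range}P}\|y-Aw\|^2\le\min_z\big(\|y-A\Sigma^{1/2}z\|^2+\|z\|^2\big).$$

With $C=A\Sigma A$ and $Q$ as in Lemma 3.1, the left side is $y^T(\mathbb EQ)y$ and the right side is $y^T(I+C)^{-1}y$. Thus we only need $\operatorname{tr}\,C(I+C)^{-1}\le D_n(N)$.

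Write $\Pi=YY^T$ with $Y^TY=I$. Then $\Sigma+A^{-2}=(I-N)^{-1}-YY^T/(1+\eta)$. The Woodbury identity gives

$$\begin{aligned}\operatorname{tr}\,C(I+C)^{-1}&=\operatorname{tr}\,\Sigma(\Sigma+A^{-2})^{-1}\\&=\operatorname{tr}N+\operatorname{tr}\Big[\big(Y^T(\eta I+N)Y\big)^{-1}Y^TN(I-N)Y\Big]\\&=\operatorname{tr}N+\operatorname{tr}\big[\Pi'\varphi(N)\big],\end{aligned}$$

where $\Pi'$ projects onto the range of $(\eta I+N)^{1/2}Y$. Since $\Pi'$ has rank at most $n$, the last expression is at most $D_n(N)$.

Now let $\eta=0$. For every $\zeta>0$ we have $(1+\zeta)p/(\zeta+p)\le1$, so the hypothesis also holds with $\zeta$ in place of $\eta$. The law of $P$ does not involve $\zeta$. Moreover, for $\zeta\ge0$,

$$\min_{u:\,Xu=Xu_0}\Omega_\zeta(u,P)=\sup_z\big(2z^TXu_0-z^TX(\zeta I+P)X^Tz\big),$$

which increases to its value at zero as $\zeta\downarrow0$. The claim follows from monotone convergence and $\Omega_\zeta(u_0,N)\le\Omega_0(u_0,N)$. ∎

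### 3.3 The Algorithm

Let $(U,M)$ be a feasible solution of *r*ASO with finite objective. Given $c>1$ and an integer $k$, the rounding has three steps.

1. Compute $N=\big((\eta I+M)/c-\eta I\big)_+$.
2. Let $P$ project onto the span of $k$ independent $\mathcal N\big(0,N(I-N)^{-1}\big)$ vectors.
3. With $K=\eta I+P$, set $\hat u_\ell=KX_\ell^T(X_\ell KX_\ell^T)^\dagger X_\ell u_\ell$. This minimizes $\Omega_\eta(u,P)$ subject to $X_\ell u=X_\ell u_\ell$.

The following theorem is our first main result.

**Theorem 3.1.** *If $c>1$ and $k\ge H(c;h,n)+3$, then the rounding almost surely preserves every training prediction, and*

$$\mathbb E\,F(\hat U,P)\le c\,F(U,M).$$

*Consequently, for every $c\ge1$ and every integer $k\ge H(c;h,n)+3$,*

$$\mathrm{OPT}(k)\le c\cdot\mathrm{REL}(h)\le c\cdot\mathrm{OPT}(h).$$

*Proof.* Let $\gamma_i$ be the eigenvalues of $M$. The map $\gamma\mapsto((\eta+\gamma)/c-\eta)_+$ is convex, vanishes at $0$, and equals $q$ at $1$. Hence the eigenvalues of $N$ satisfy $p_i\le q\gamma_i<1$. If $p_i>0$, then $(1+\eta)p_i/(\eta+p_i)=\psi(\gamma_i)$.

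Consider a nonempty set $S$ in (4). Let $a=|S|$, and let $\gamma$ be the mean of the $\gamma_i$ over $S$. Since $\psi$ is concave, the expression in (4) is at most $a\psi(\gamma)+q(h-\gamma a)$. For empty $S$ it is at most $qh$. Thus $D_n(N)\le H(c;h,n)$.

Lemma 3.2 and the inequality $\eta I+N\succeq(\eta I+M)/c$ now give

$$\mathbb E\,\Omega_\eta(\hat u_\ell,P)\le\Omega_\eta(u_\ell,N)\le c\,\Omega_\eta(u_\ell,M).$$

In particular, step 3 is almost surely feasible when $\eta=0$. The losses are unchanged and nonnegative, so summing over the tasks proves the first claim. The second follows by taking $(U,M)$ optimal. For $c=1$, let $c\downarrow1$ and use the monotonicity of $H$. ∎

### 3.4 Discussion on the Computation Cost

Beyond solving *r*ASO, the algorithm needs one eigendecomposition, one orthogonalization, and one linear system of size at most $n$ per task. By Markov's inequality, the best of $O(1/\epsilon)$ trials has objective at most $(1+\epsilon)cF(U,M)$ with constant probability. Steps 1 and 2 use only $M$. The guarantee therefore also applies to any later task with at most $n$ examples that is chosen independently of the Gaussian vectors.

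## 4 Hardness of Improving on the Convex Formulation

We now show that $H$ cannot be reduced. We first construct tasks whose predictors are confined to polyhedra, and then express these constraints through training data.

### 4.1 A Trace Inequality

Write $u=(u',u'')\in\mathbb R^a\times\mathbb R^b$. For a projection $P$ and $\zeta>0$, partition $K=\zeta I+P$ accordingly, and let

$$B=K_{11}^{-1},\qquad Z=K_{22}-K_{21}BK_{12}.$$

Then $I/(1+\zeta)\preceq B\preceq I/\zeta$. Block inversion and the Cauchy–Schwarz inequality give

$$\Omega_\zeta(u,P)\ge u'^TBu',\qquad\text{and}\qquad\Omega_\zeta(u,P)\ge(u''_i)^2/Z_{ii}\quad\text{if }u'=0.\tag{5}$$

The next lemma shows that a projection of low rank cannot make both bounds small.

**Lemma 4.1.** *For every $r>0$,*

$$\zeta(1+\zeta)\operatorname{tr}B+r^2\sum_{i=1}^b\frac1{Z_{ii}}\ \ge\ (1+\zeta)a+(2r-\zeta)b-\operatorname{rank}P.$$

*Proof.* Since $P^2=P$, we have $P_{12}P_{21}=P_{11}-P_{11}^2$. If $p_1,\dots,p_a$ are the eigenvalues of $P_{11}$, then

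$$\begin{aligned}\operatorname{tr}Z&=\zeta b+\operatorname{rank}P-\sum_j\Big(p_j+\frac{p_j(1-p_j)}{\zeta+p_j}\Big)\\&=\zeta b+\operatorname{rank}P-(1+\zeta)a+\zeta(1+\zeta)\operatorname{tr}B.\end{aligned}$$

Now sum the inequalities $r^2/Z_{ii}\ge2r-Z_{ii}$. ∎

### 4.2 Encoding Label Cover

A Label Cover instance is a bipartite graph $(\mathcal V,E)$ without isolated vertices, with a map $\pi_e:\mathbb N_R\to\mathbb N_R$ for each edge $e=(v,w)$. Here $v$ is the left endpoint. A labeling $\sigma:\mathcal V\to\mathbb N_R$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(w)$. By [23], [24], for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a $\delta$ fraction of the edges.

Let $\mathcal L$ be the linear space of families $x=(x_v)_{v\in\mathcal V}$, with $x_v\in\mathbb R^R$, in which all the sums $\sum_jx_v(j)$ have a common value $t(x)$ and

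$$x_w(j')=\sum_{j:\,\pi_e(j)=j'}x_v(j)\qquad\text{for all }e=(v,w)\text{ and }j'\in\mathbb N_R.$$

We may assume that $t$ is not identically zero on $\mathcal L$, since otherwise linear algebra rules out the YES case.

Fix a rational $\gamma=s/s'\in(0,1)$ and an integer $J$. For uniform $\omega\in\mathbb N_{s'}^R$, the variables $\xi_j(\omega)=\mathbf 1[\omega_j\le s]$ are independent Bernoulli variables with mean $\gamma$. Define $f(x)\in\mathbb R^a$, where $a=J|E|(s')^R$, by listing $J$ copies of

$$\sum_jx_v(j)\big(\eta+\xi_j(\omega)\big)\tag{6}$$

for each edge $(v,w)$ and each $\omega$. Over $\omega$, the quantity (6) has mean $(\eta+\gamma)t(x)$ and variance $\gamma(1-\gamma)\|x_v\|^2$. The left vectors determine the right ones, so $f$ is injective on $\mathcal L$.

**Lemma 4.2.** *The map $f$ has the following properties.*

1. *In the YES case, some nonnegative $x\in\mathcal L$ with $t(x)=1$ has $f(x)=\eta\mathbf 1+\chi$, where $\chi\in\{0,1\}^a$ has exactly $\gamma a$ ones.*
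2. *In the NO case, every nonnegative $x\in\mathcal L$ with $t(x)=1$ satisfies $\|f(x)-(\eta+\gamma)\mathbf 1\|^2\le\delta a$.*
3. *Let $\epsilon>0$, and let $\delta$ be small enough in terms of $\epsilon$ and $\gamma$ alone. In the NO case, for every $x\in\mathcal L$ with $t(x)=1$, at most $\epsilon a$ entries of $f(x)$ have absolute value below $1/(2R^2)$.*

*Proof.* For part 1, let $x_v$ be the indicator of the label of $v$ in a satisfying labeling.

For part 2, label each vertex $v$ independently according to the distribution $x_v$. An edge $(v,w)$ is satisfied with probability $\|x_w\|^2$, which is at least $\|x_v\|^2$ by nonnegativity. So the average of $\|x_v\|^2$ over the edges is at most $\delta$. The variance formula gives the claim.

For part 3, give each left vertex $v$ the list $\{j:x_v(j)\ge R^{-2}\}$. Label each right vertex $w$ with some $j'$ such that $x_w(j')\ge1/R$. For every edge $(v,w)$, the list of $v$ contains a preimage of $j'$. Labeling each $v$ uniformly from its list shows that at most a $\sqrt\delta$ fraction of the edges have a list of size at most $\delta^{-1/2}$.

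For any other edge we use the argument of Erdős [25]. Condition on the $\xi_j$ outside the list. Changing a listed $\xi_j$ from $0$ to $1$ increases (6) by at least $R^{-2}$. Hence the assignments for which (6) has absolute value below $1/(2R^2)$ form an antichain. By the LYM inequality, their probability is at most the largest atom of a binomial distribution with parameter $\gamma$ and more than $\delta^{-1/2}$ trials. This tends to zero with $\delta$. ∎

### 4.3 From Constraints to Training Data

We call $L(s,y)=\Phi(ys)$ a *margin loss* if $\Phi$ is nonnegative, convex, and nonincreasing, and has the following property. For each fixed rational $\epsilon\in(0,1)$, given an integer $\Lambda\ge2$, one can compute in time polynomial in $\log\Lambda$ positive rationals $s_0,\mu$ with

$$\Phi(s_0)\ge\Lambda\mu,\qquad\Phi((1+\epsilon)s_0)\le\mu/\Lambda.\tag{7}$$

The hinge, squared hinge, and modified Huber losses qualify with $s_0=1/(1+\epsilon)$. The logistic loss qualifies with $s_0$ of order $\epsilon^{-1}\log\Lambda$.

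**Lemma 4.3.** *Fix rationals $\beta>0$, $0\le\eta<\zeta$, $c\ge1$, and $\epsilon\in(0,1)$. Let $\mathcal K_1,\dots,\mathcal K_m$ be sets with rational descriptions. Suppose that either*

*(a) $L$ is a margin loss, and each $\mathcal K_\ell$ has the form $\{u:g_0^Tu=1,\ g_j^Tu\ge0\ (1\le j<n)\}$ with $g_0\ne0$; or*

*(b) $L$ is the least squares loss, and each $\mathcal K_\ell$ is a nonempty affine subspace that avoids the origin and is given by at most $n$ equations.*

*Given a rational $V_0>0$, one can construct in polynomial time a number $V$ and training sets with at most $n$ examples each, such that for every projection $P$:*

1. *if $\sum_\ell\Omega_\eta(u_\ell,P)\le V_0$ for some $u_\ell\in\mathcal K_\ell$, then $\min_UF(U,P)\le V$;*
2. *if $\min_UF(U,P)\le cV$, then $\sum_\ell\Omega_\zeta(u_\ell,P)\le c(1+\epsilon)^4V_0$ for some $u_\ell\in\mathcal K_\ell$.*

*Proof.* We have $\|u\|^2/(1+\zeta)\le\Omega_\zeta(u,P)\le\|u\|^2/\zeta$. Hence there is a constant $\epsilon'>0$ with the following property: moving $u$ by at most $\epsilon'\|u\|$ and then dividing it by a number at least $1-\epsilon'$ increases $\Omega_\zeta(u,P)$ by a factor of at most $1+\epsilon$.

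*Case (a).* Choose $\Lambda>\max\{m/(\epsilon V_0),\,32ncV_0\}$, and take $s_0,\mu$ from (7). Choose a rational $\nu>0$ such that $\rho=\beta(1+\eta)(s_0/\nu)^2$ lies in $[\mu,4\mu]$. Set $V=(1+\epsilon)^3\rho V_0$. Task $\ell$ receives the inputs $\nu g_0$ and $\nu(g_0+\Lambda'g_j)$ with label $+1$, where $\Lambda'$ is chosen below.

For part 1, use the predictors $(1+\epsilon)(s_0/\nu)u_\ell$. All margins are at least $(1+\epsilon)s_0$. The objective is therefore at most $m\mu/\Lambda+(1+\epsilon)^2\rho V_0\le V$.

For part 2, write the predictors as $(s_0/\nu)w_\ell$, so that $\sum_\ell\Omega_\zeta(w_\ell,P)\le c(1+\epsilon)^3V_0$. One margin below $s_0$ would cost at least $\Lambda\mu/n>cV$, so all margins are at least $s_0$. Thus $g_0^Tw_\ell\ge1$. The vector $\bar w=w_\ell/(g_0^Tw_\ell)$ has no larger penalty than $w_\ell$ and satisfies

$$g_0^T\bar w=1,\qquad g_j^T\bar w\ge-1/\Lambda'.$$

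Hoffman's bound for rational systems [26, Theorem 10.5] says that such a point is within $\Gamma/\Lambda'$ of the cone $\{u:g_j^Tu\ge0\ (1\le j<n)\}$, where $\log\Gamma$ is polynomial in the input size. Choose $\Lambda'$ of polynomial bit length so that, for every task, this distance is at most $\epsilon'/\|g_0\|\le\epsilon'\|\bar w\|$. The nearby point $u$ of the cone has $g_0^Tu\ge1-\epsilon'$. Rescaling it into $\mathcal K_\ell$ proves part 2.

*Case (b).* Use the equations of $\mathcal K_\ell$, multiplied by $\Lambda'$, as examples. Set $V=\beta(1+\eta)V_0$. Part 1 is immediate.

In part 2, the unscaled residual of each task has norm at most $\sqrt{ncV}/\Lambda'$. Its predictor is thus within $\Gamma/\Lambda'$ of $\mathcal K_\ell$, while $\mathcal K_\ell$ is at distance at least $1/\Gamma$ from the origin, for some $\Gamma$ of polynomial bit length. For large $\Lambda'$, a relative perturbation of at most $\epsilon'$ moves the predictor into $\mathcal K_\ell$. ∎

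### 4.4 Margin Losses

The following theorem is our second main result.

**Theorem 4.1.** *Fix a margin loss and rationals $\beta>0$, $\eta\ge0$, $\tau>0$, and $c$ as in Section 2.2. Let $0<\kappa<H(c;1,\tau)$. Given $h$, $V$, and tasks with at most $\tau h$ examples each, it is NP-hard to distinguish*

$$\mathrm{OPT}(h)\le V\qquad\text{from}\qquad\mathrm{OPT}(\lfloor\kappa h\rfloor)>cV.$$

*Proof.* By (2) and continuity, there are rationals $\theta\in(0,\tau)$ and $\gamma\in(0,1)$ with $\theta\gamma<1$ and

$$\Delta:=\theta\psi(\gamma)+(1-\theta\gamma)q-\kappa>0.$$

Let $r=(1+\eta)/c$. The constants $\zeta>\eta$, $\delta$, and $\epsilon$ are fixed at the end.

*Construction.* Given a Label Cover instance, form $f$ and $a$ as in Section 4.2. Choose $J$ so that $h=a/\theta$ and $b=h-\gamma a$ are integers. Let $\mathcal Z\subset\{-1,1\}^a$ be a multiset whose coordinates are uniform and four-wise independent. Such a multiset can be constructed in polynomial time [27]. There are two types of weighted tasks on $\mathbb R^a\times\mathbb R^b$.

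- Type I, one for each $z\in\mathcal Z$. The constraint is $u'=z\circ f(x)$ for some nonnegative $x\in\mathcal L$ with $t(x)=1$. The weight is $w_1/|\mathcal Z|$, where $w_1=\zeta(1+\zeta)/(\eta+\gamma)^2$.
- Type II, one for each $i\in\mathbb N_b$. The constraint is $u'=0$ and $u''_i=1$. The weight is $r^2$.

We realize the weights by clearing denominators and duplicating tasks. This multiplies all the sums below by a common factor of polynomial size, which we omit.

Since $f$ is injective, $x$ is a linear function of $u'$ on $z\circ f(\mathcal L)$. A task therefore needs at most $a$ homogeneous equations, $R|\mathcal V|$ sign constraints, and one normalization. The equations $l_1=\dots=l_a=0$ are equivalent to the $a+1$ inequalities $l_i\ge0$ and $-\sum_il_i\ge0$. So Lemma 4.3(a) applies with $n=a+R|\mathcal V|+2$. Since $\theta<\tau$, we have $n\le\tau h$ for large $J$.

*YES case.* Take $x$ and $\chi$ from Lemma 4.2(1). The projection $P=\operatorname{diag}(\chi)\oplus I_b$ has rank $h$. For a task of type I, the vector $(z\circ f(x),0)$ has $\Omega_\eta=(\eta+\gamma)a$. For a task of type II, the corresponding coordinate vector has $\Omega_\eta=1/(1+\eta)$. The weighted sum is

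$$V_0=\frac{\zeta(1+\zeta)}{\eta+\gamma}\,a+\frac{r^2}{1+\eta}\,b.$$

*NO case.* Let $P$ be any projection of rank at most $\kappa h$. By Lemma 4.2(2), every feasible vector of type I has $u'=(\eta+\gamma)z+e$ with $\|e\|^2\le\delta a$. By (5) and $0\preceq B\preceq I/\zeta$,

$$\Omega_\zeta(u,P)\ge(\eta+\gamma)^2z^TBz-2(\eta+\gamma)\sqrt\delta\,a/\zeta.$$

The average of $z^TBz$ over $\mathcal Z$ is $\operatorname{tr}B$. Every feasible vector of type II has $\Omega_\zeta(u,P)\ge1/Z_{ii}$. By Lemma 4.1, the weighted sum of the $\Omega_\zeta(u_\ell,P)$ is at least

$$V_1=(1+\zeta)a+(2r-\zeta)b-\kappa h-\frac{2(1+\zeta)\sqrt\delta}{\eta+\gamma}\,a.$$

*Choice of constants.* The ratios $V_0/h$ and $V_1/h$ depend on neither the instance nor $R$, and they are continuous in $(\zeta,\delta)$. At $(\zeta,\delta)=(\eta,0)$, the identities $cr^2/(1+\eta)=r$ and $r-\eta=q$ give

$$V_1-cV_0=a\psi(\gamma)+bq-\kappa h=\Delta h>0.$$

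We can therefore fix rationals $\zeta>\eta$, $\delta>0$, and $\epsilon>0$ with $V_1>c(1+\epsilon)^4V_0$. Lemma 4.3 then yields the required instance. ∎

The condition $\kappa<H(c;1,\tau)$ persists when $c$ is slightly increased. Thus the factor $1+\epsilon$ in Section 3.4 does not affect the comparison with Theorem 3.1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm improves the leading term $H$.

### 4.5 The Least Squares Loss

Lemma 4.3(b) provides only equations, so the constraint $x\ge0$ is unavailable. For hard sharing it can be dropped.

**Theorem 4.2.** *For $\eta=0$, Theorem 4.1 also holds for the least squares loss with real responses.*

*Proof.* Choose $\theta,\gamma,\Delta,r$ as before; now $\psi=1$ and $q=r=1/c$. Use the same tasks without the constraint $x\ge0$, and set $w_1=4R^4\zeta(1+\zeta)$. Each task is given by at most $a+1\le\tau h$ equations. For a small $\epsilon>0$, first choose $\delta$ as in Lemma 4.2(3), which fixes $R$. Then choose $\zeta\in(0,\epsilon]$ with $w_1\le\epsilon$.

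In the YES case, the same solution has weighted sum $V_0=w_1\gamma a+r^2b\le\epsilon a+b/c^2$.

In the NO case, fix $P$ of rank at most $\kappa h$. For $y\in f(\mathcal L)$, write

$$(z\circ y)^TB(z\circ y)=\sum_iB_{ii}y_i^2+\mathcal E_z(y),\qquad\mathcal E_z(y)=\sum_{i\ne j}B_{ij}z_iz_jy_iy_j.$$

Let $y^1,\dots,y^D$ be an orthonormal basis of $f(\mathcal L)$, where $D\le R|\mathcal V|$. Every coordinate is repeated $J$ times, so $(y_j^l)^2\le1/J$. By four-wise independence, entry $(k,l)$ of the matrix of $\mathcal E_z$ in this basis has mean square at most

$$2\sum_{i\ne j}B_{ij}^2(y_i^k)^2(y_j^l)^2\le\frac2{J\zeta^2}.$$

The operator norm therefore satisfies $\mathbb E_z\|\mathcal E_z\|\le\sqrt2D/(\zeta\sqrt J)$. This is at most $\epsilon/(1+\zeta)$ for a polynomially large $J$ that does not depend on $P$.

We have $1/(1+\zeta)\le B_{ii}\le1/\zeta$. By (5) and Lemma 4.2(3), every feasible vector of the type I task $z$ satisfies

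$$\Omega_\zeta(u,P)\ge\big(1-(1+\zeta)\|\mathcal E_z\|\big)_+\cdot\frac{(\operatorname{tr}B-\epsilon a/\zeta)_+}{4R^4}.$$

Since $\operatorname{tr}B\le a/\zeta$, the type I tasks contribute at least

$$(1-\epsilon)\,\zeta(1+\zeta)(\operatorname{tr}B-\epsilon a/\zeta)_+\ge\zeta(1+\zeta)\operatorname{tr}B-4\epsilon a.$$

By Lemma 4.1, the total is at least $V_1=a+(2/c-\epsilon)b-\kappa h-4\epsilon a$. Hence $V_1-c(1+\epsilon)^4V_0\ge(\Delta-O(\epsilon))h$, where the implied constant depends only on $c$ and $\theta$. For small $\epsilon$ this is positive, and Lemma 4.3(b) yields the required instance. ∎

## 5 Computation of the Threshold in Special Cases

In this section, optimality is meant in the sense of Theorem 4.1: the ratio $n/h$ is fixed and $h$ is part of the input.

### 5.1 Matching the Global Optimum

**Corollary 5.1.** *Let $\gamma^*=\sqrt{\eta(1+\eta)}-\eta$, which is less than $1/2$. The number of shared dimensions needed to match $\mathrm{OPT}(h)$ to arbitrary accuracy in polynomial time is, to leading order,*

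$$H(1;h,n)=\begin{cases}h+(\sqrt{1+\eta}-\sqrt\eta)^2\,n,&\gamma^*n\le h,\\[1mm]\dfrac{(1+\eta)hn}{\eta n+h},&\gamma^*n>h.\end{cases}$$

*Proof.* For $c=1$ we have $q=1$ and $\psi(\gamma)=\gamma+\varphi(\gamma)$. Thus $H=h+\sup_\gamma\min\{n,h/\gamma\}\,\varphi(\gamma)$. Write

$$\varphi(\gamma)=1+2\eta-(\eta+\gamma)-\frac{\eta(1+\eta)}{\eta+\gamma}.$$

This function increases up to $\gamma^*$ and then decreases, and its supremum is $(\sqrt{1+\eta}-\sqrt\eta)^2$. Also, $\varphi(\gamma)/\gamma$ is decreasing. The best choice is therefore $\gamma=\min\{\gamma^*,h/n\}$, taken as a limit when $\eta=0$. ∎

### 5.2 Hard Sharing

**Corollary 5.2.** *For $\eta=0$, we have $H(c;h,n)=h/c+n$. With exactly $h$ shared dimensions, the rounding has expected ratio at most $h/(h-n-3)$ whenever $h>n+3$. For margin losses and least squares with $n\le\tau h$, every ratio below $1/(1-\tau)$ is NP-hard if $\tau<1$, and every constant ratio is NP-hard if $\tau\ge1$.*

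*Proof.* In (2), take $a=n$ and let $\gamma\to0$. Then apply Theorem 3.1 with $k=h$, and Theorems 4.1 and 4.2 with $\kappa=1$. ∎

### 5.3 Many Examples per Task

Under their gap condition, Chen et al. [6] recover the subspace from the top $h$ left singular vectors of the relaxed solution. When $n\ge2h$, this rule has the optimal worst-case ratio with no gap condition.

**Corollary 5.3.** *Let $\eta>0$ and $c^*=1+\frac1{4\eta(1+\eta)}$. Let $(U,M)$ solve rASO, and let $P$ project onto the top $h$ left singular vectors of $U$. Then $F(U,P)\le c^*\,\mathrm{OPT}(h)$. For margin losses, every smaller ratio is NP-hard, already with $2h$ examples per task.*

*Proof.* We use Ky Fan's inequality and the bound $(1+\eta-\gamma)(\eta+\gamma)\le(\eta+\frac12)^2$, as in the classical proof of Kantorovich's inequality:

$$\begin{aligned}\eta(1+\eta)\sum_\ell\Omega_\eta(u_\ell,P)&=\operatorname{tr}\,U^T\big((1+\eta)I-P\big)U\\&\le\operatorname{tr}\,U^T\big((1+\eta)I-M\big)U\le(\eta+\tfrac12)^2\sum_\ell\Omega_\eta(u_\ell,M).\end{aligned}$$

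This gives the ratio $c^*$. Conversely, taking $(a,b,\gamma)=(2,0,\frac12)$ in (2) gives $H(c;1,2)\ge2\psi(\frac12)$. This exceeds one for $c<c^*$, so Theorem 4.1 applies with $\kappa=1$. ∎

## 6 Conclusion and Future Work

We have determined the polynomial-time trade-off between objective value and shared dimension for *i*ASO, for every regularization and every ratio $n/h$. The relaxation *r*ASO followed by Gaussian rounding attains this trade-off. For the standard classification losses, and for least squares under hard sharing, no stronger relaxation or nonconvex method can improve it in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three questions remain. First, for least squares with $\eta>0$ we have proved only the upper bound. Second, the hard instances have growing $h$ and inputs of widely varying magnitude, so better guarantees may hold for well-conditioned data. Third, our results concern the regularized training objective. The rounding preserves all training predictions, but its effect on test error is still to be analyzed.
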